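# Probabilistic Neural Networks With Moving Neurons: Exact Conditions for Bayes-Optimal Classification in Time-Varying Environment

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how fast an environment may change if a classifier trained on one stream of patterns is to approach the time-varying Bayes risk. Each class may be a mixture of components of unknown shape that move along different unknown trajectories, at speeds that need not be bounded. There are four contributions. 1) We construct a probabilistic neural network (PNN) with moving neurons and prove an error bound valid for every sequence of densities. 2) We prove asymptotic optimality without smoothness or moment assumptions. 3) We show that the conditions are exact. If $\rho_n$ is a monotone bound on the deformation of the components and $\rho_n^r$ bounds the $r$th differences of their trajectories, then weak optimality is attainable if and only if $\rho_n\to0$, and strong optimality if and only if $\rho_n\log n\to0$. 4) For smooth components, we find the minimax speed of convergence up to a constant factor.**

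***Index Terms*—Bayes risk, concept drift, extrapolation inequality, minimax rate, probabilistic neural networks (PNNs), time-varying environment.**

## I. Introduction

The PNN of Specht [20] estimates each class density by a sum of kernels and selects the class with the largest weighted estimate. For identically distributed data, the risk of such rules tends to the Bayes risk [22], and no assumption on the densities is needed [11].

Rutkowski [18] extended the problem to independent patterns with changing distributions and defined weak and strong asymptotic optimality for this case. By his Theorem 4 and its corollaries, recursive PNNs have these properties when the densities are smooth, are concentrated on sets of bounded measure, and change slowly in $L_2$. For the "movable argument" model $f_m(x-n^t)$ with twice differentiable $f_m$, he obtained weak optimality for $t<1$ and strong optimality for $t<1/7$. This approach was continued in [9].

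Drift has also been studied in learning theory [3]. Mazzetto and Upfal found minimax rates for drifting densities [15] and an algorithm that adapts to unknown drift [16]. Baby *et al.* [2] exploit trends in the sequence of risks by wavelet thresholding, and Brock and Nagler [7] analyze weighted risk minimization through the drift of the best predictor. These methods reweight past observations but leave them in place. They do not cover a model such as $f_m(x-n^2)$, where the next distribution may have no support in common with any earlier one. Extrapolation of distributions from batches of samples is studied in [13] and [14], in Wasserstein and kernel distances, which do not by themselves control the classification risk. Mixtures of regressions [1] describe several moving components, but the aim there is to recover the components, under separation assumptions.

Our results are the following.

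1) We prove an oracle inequality for the prediction of an arbitrary sequence of densities in $L_1$. It rests on an extrapolation inequality for sums of moving functions, whose constant does not depend on their shapes, speeds, or mutual distances.
2) We prove weak and strong optimality for mixtures of moving components that may cross, merge, and spread without bound. We also show that the Parzen and Hermite conditions of [18] for *weak* optimality, with power-law gains, make our rule *strongly* optimal.
3) We prove that no classification rule can work under weaker bounds on the drift. To our knowledge, these are the first necessary and sufficient conditions for the two notions of optimality.
4) We obtain matching upper and lower bounds on the speed of convergence. Polynomial motion does not affect the rate.

For example, a network of order $\kappa$ is strongly optimal in the model $f_m(x-n^t)$ for all densities $f_m$ and all $t<\kappa$, and $\kappa$ may be any positive integer.

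Section II introduces the networks, and Section III gives the general learning procedure. Section IV defines the classification rule. Sections V and VI treat optimality and the speed of convergence, and Section VII applies them to the movable argument model. The proofs are in the Appendix.

## II. Moving Kernels for the Construction of PNNs

Fix an integer $\kappa\ge1$, called the order, and let $K$ be the indicator of $[0,1)^p$, i.e., the rectangular Parzen kernel. A *group* of size $J$ is a sequence of functions on $\mathbb R^p$ of the form

$$x\mapsto\sum_{z\in Z}W_z\big(i,x-\pi(i)\big)\,K\big(A(x-\pi(i))-z\big),\qquad i\in\mathbb Z. \tag{1}$$

Here $Z\subset\mathbb Z^p$ has at most $J$ elements, $A$ is an invertible matrix, and $\pi$ is an $\mathbb R^p$-valued polynomial of degree less than $\kappa$. The weight $W_z(i,y)$ is a polynomial of degree less than $\kappa$ in $i$ and of total degree less than $\kappa$ in $y$. Thus a group consists of at most $J$ neurons that travel together along $\pi$.

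A *network* $q=(q_i)$ is a sum of $\kappa$ groups of size $J$, each with its own parameters. The set of these networks is denoted by $\mathcal Q_J$. A *block* is a finite set $I$ of consecutive integers, and we write

$$\|q\|_I=\frac1{|I|}\sum_{i\in I}\|q_i\|_1 .$$

The difference of two networks has the form

$$u_i(x)=\sum_{s=1}^{2\kappa}\sum_{l=0}^{\kappa-1}i^l\,g_{sl}\big(x-\pi_s(i)\big),\qquad g_{sl}\in L_1(\mathbb R^p),\quad \deg\pi_s<\kappa. \tag{2}$$

Data can only show that such a difference was small on average in the past. The next lemma says that it then remains small.

*Lemma 1:* There are constants $N_0$ and $C$, depending only on $\kappa$, such that for every sequence (2) and every block $I$ of length $N\ge N_0$,

$$\|u_t\|_1\le C\|u\|_I\qquad\text{for all integers } t \text{ with }\max I<t\le\max I+2N. \tag{3}$$

For uniform motions, (3) is a relative of Turán's lemma for exponential sums (see [17]) and follows from an explicit recurrence of the kind used in image motion analysis [4]. For polynomial trajectories we obtain the recurrence from Hilbert's basis theorem. Similar chain arguments are used for the observability of polynomial systems [19], and the averaging step of our proof is familiar from self-correction of programs [5].

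For two networks, put $\{q>q'\}=\{(i,x):q_i(x)>q_i'(x)\}$.

*Lemma 2:* The sets $\{q>q'\}$, $q,q'\in\mathcal Q_J$, form a class of Vapnik–Chervonenkis (VC) dimension at most $CJ$, where $C$ depends only on $\kappa$ and $p$.

## III. General Learning Procedure in Time-Varying Environment

Let $(X_i,T_i)$, $i\ge1$, be independent pairs in $\mathbb R^p\times\{0,1\}$, and suppose that the measure $P(T_i=1,X_i\in\cdot)$ has a density $d_i$. From the first $n$ pairs we wish to predict $d_{n+k}$, where $k\ge1$ is fixed. For a block $I$ and a set $B\subset\mathbb Z\times\mathbb R^p$ with sections $B_i$, define

$$\mu_I(B)=\frac1{|I|}\sum_{i\in I}T_i\mathbf 1\{X_i\in B_i\},\qquad q_I(B)=\frac1{|I|}\sum_{i\in I}\int_{B_i}q_i(x)\,dx .$$

Then $E\mu_I(B)=d_I(B)$. With $B=\{q>q'\}$ and $B'=\{q'>q\}$, we have

$$\|q-q'\|_I=\big[q_I(B)-q_I'(B)\big]+\big[q'_I(B')-q_I(B')\big]. \tag{4}$$

The procedure uses only networks with rational parameters. They form a countable set, so all choices below can be made measurably. They approximate any network in $L_1$ at any finite set of moments.

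Choose a confidence parameter $\lambda\ge1$. Put $\sigma(N)=2\sqrt{\lambda/N}$, and let $\Theta$ be the set of integer pairs $\theta=(N,J)$ with

$$k\le N\le\min(n/2,e^\lambda),\qquad 1\le J\le N .$$

*Step 1 (fitting).* For $\theta=(N,J)$, let $F=\{n-2N+1,\dots,n-N\}$. Choose $q^\theta\in\mathcal Q_J$ that minimizes, to within $1/N$,

$$\Phi(q)=\sup_B|q_F(B)-\mu_F(B)|, \tag{5}$$

where $B$ runs over the sets $\{q'>q''\}$ with rational $q',q''\in\mathcal Q_J$.

*Step 2 (selection).* For $\theta=(N,J)$ and $\theta'=(N',J')$, let $I$ consist of the last $N\wedge N'=\min(N,N')$ moments up to $n$. Let $D(\theta,\theta')$ be the larger of the values $|q^\theta_I(B)-\mu_I(B)|$ for $B=\{q^\theta>q^{\theta'}\}$ and $B=\{q^{\theta'}>q^\theta\}$. Choose $\hat\theta$ that minimizes

$$\Gamma(\theta)=\max_{\theta'\in\Theta}\big[D(\theta,\theta')-\sigma(N\wedge N')\big]_++\sigma(N). \tag{6}$$

*Step 3 (prediction).* Put $\hat d_n=0$ if $\Theta$ is empty, and otherwise

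$$\hat d_n=q^{\hat\theta}_{n+k}\big/\max\big(1,\|q^{\hat\theta}_{n+k}\|_1\big). \tag{7}$$

Step 1 is the minimum distance method of Yatracos [8], [23], applied in space and time. Step 2 combines Scheffé tests [8] with a comparison in the manner of Goldenshluger and Lepski [10].

Define the approximation error

$$e_n(N,J)=\inf_{q\in\mathcal Q_J}\ \max_{n-2N<i\le n+k}\|q_i-d_i\|_1. \tag{8}$$

*Theorem 1:* For every sequence $(d_i)$, with probability at least $1-e^{-\lambda}$,

$$\|\hat d_n-d_{n+k}\|_1\le C\min_{(N,J)\in\Theta}\left\{e_n(N,J)+\sqrt{\frac{J+\lambda}{N}}\right\}, \tag{9}$$

where $C$ depends only on $\kappa$ and $p$.

The procedure does not use the constants of Lemmas 1 and 2. It selects the length of the memory and the number of neurons from the data.

## IV. Problem Description and Classification Rule

We work in the setting of [18]. The pairs $(X_n,V_n)$ are independent, with pattern $X_n\in\mathbb R^p$ and class $V_n\in\{1,\dots,M\}$, $M\ge2$. At moment $n$, class $m$ has prior probability $p_{mn}$, density $f_{mn}$, and discriminant function $d_{mn}=p_{mn}f_{mn}$. All of these are unknown.

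Let $L_n(\varphi)$ be the error probability of a fixed classifier $\varphi$ at moment $n$, and let $L_n^*$ be its minimum. A rule builds a classifier $\hat\varphi_n$ from the first $n$ pairs. Its excess risk is the random variable

$$\mathcal E_n=L_{n+k}(\hat\varphi_n)-L^*_{n+k}.$$

*Definition 1 ([18]):* A rule is *weakly asymptotically optimal* if $E\mathcal E_n\to0$, and *strongly asymptotically optimal* if $\mathcal E_n\to0$ with probability 1.

Since $0\le\mathcal E_n\le1$, strong optimality implies weak optimality.

For each $m$, apply Section III with $T_i=\mathbf 1\{V_i=m\}$ and $\lambda=\lambda_n$, and call the result $\hat d_{mn}$. Our rule is

$$\hat\varphi_n(x)=\arg\max_m\hat d_{mn}(x), \tag{10}$$

with ties resolved in favor of the smallest index. It satisfies the usual plug-in bound

$$\mathcal E_n=\int\Big(\max_m d_{m,n+k}(x)-d_{\hat\varphi_n(x),n+k}(x)\Big)dx\le\sum_{m=1}^M\|\hat d_{mn}-d_{m,n+k}\|_1. \tag{11}$$

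## V. Asymptotic Optimality of Classification Rules

Let $\Delta y_n=y_{n+1}-y_n$, let $S,r\ge1$ be integers, and let $\rho=(\rho_n)$ be positive and nonincreasing. Matrix norms are operator norms.

*Definition 2:* An environment belongs to $\mathcal D(S,r,\rho)$ if

$$d_{mn}(x)=\sum_{s=1}^S|\det A_{msn}|\;g_{msn}\big(A_{msn}(x-c_{msn})\big), \tag{12}$$

where the following holds for each pair $(m,s)$, whose indices we omit. The functions $g_n\ge0$ form a relatively compact subset of $L_1(\mathbb R^p)$, the matrices $A_n$ are invertible, and

$$\|\Delta g_n\|_1\le\rho_n,\qquad\|A_{n+1}A_n^{-1}-\mathrm{Id}\|\le\rho_n,\qquad|A_n\Delta^rc_n|\le\rho_n^r. \tag{13}$$

Compactness is automatic if a component has a fixed shape and only its weight changes. For $r\ge2$, (13) places no bound on the velocities $\Delta c_n$. No relation between different components is assumed.

*Theorem 2:* Let $\kappa\ge\max(S,r)$.

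A. *If $\rho_n\to0$, then rule (10) with $\lambda_n=\max\{1,\min(\rho_{\lceil n/2\rceil}^{-1/2},\log n)\}$ is weakly asymptotically optimal in every environment of $\mathcal D(S,r,\rho)$.*

B. *If $\rho_n\log n\to0$, then rule (10) with $\lambda_n=2\log n$ is strongly asymptotically optimal in every environment of $\mathcal D(S,r,\rho)$.*

The rule in part B does not depend on $\rho$.

Both conditions are necessary already for the pair of Gaussian classes used in the simulations of [18]. Let $\mathbf e$ be the first coordinate vector. For a real sequence $c=(c_n)$, consider the environment

$$p_{1n}=p_{2n}=\tfrac12,\qquad f_{1n}=\mathcal N(c_n\mathbf e,\mathrm{Id}),\qquad f_{2n}=\mathcal N((c_n+2)\mathbf e,\mathrm{Id}). \tag{14}$$

*Theorem 3:* Consider an arbitrary rule, and suppose that one of the following holds.

A. *The rule is weakly optimal in (14) with $c\equiv0$, and $\rho_n\not\to0$.*

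B. *The rule is strongly optimal in (14) with $c\equiv0$, and $\rho_n\log n\not\to0$.*

Then there is a sequence $c$ with $|\Delta^rc_n|\le\rho_n^r$ for all $n$ and $\Delta^rc_n\to0$ for which the rule is not weakly optimal in (14).

Theorems 2 and 3 together give our main conclusion.

*Corollary 1:* A rule that is weakly optimal throughout $\mathcal D(S,r,\rho)$ exists if and only if $\rho_n\to0$. A rule that is strongly optimal throughout $\mathcal D(S,r,\rho)$ exists if and only if $\rho_n\log n\to0$.

*Remark 1:* By Theorem 3A, no single rule is weakly optimal for all sequences $\rho_n\to0$. The dependence on $\rho$ in Theorem 2A is therefore unavoidable. By Theorem 3B, strong consistency in one stationary environment already rules out even weak optimality for all drifts with $\rho_n$ of order $1/\log n$.

The conditions of [18] also allow densities that become rougher with time and so violate compactness. Theorem 1 covers these as well. Let $\nabla^l$ denote the array of partial derivatives of order $l$.

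*Corollary 2:* Suppose that for each $\varepsilon>0$ there are sets $\chi_n$ of uniformly bounded Lebesgue measure with $P(X_n\notin\chi_n)\le\varepsilon$. Suppose also that there are $0<a\le1$, an integer $1\le l\le\kappa$, numbers $h_n>0$, and functions $\tilde d_{mn}$ such that, for each $m$,

$$\|d_{m,n+1}-d_{mn}\|_2=o(n^{-a}),\qquad h_n^{-p}=o(n^a),\qquad\|d_{mn}-\tilde d_{mn}\|_2+h_n^l\|\nabla^l\tilde d_{mn}\|_2\to0. \tag{15}$$

Then rule (10) with $\lambda_n=2\log n$ is strongly asymptotically optimal.

*Remark 2:* The assumption on $\chi_n$ is (67)–(68) of [18]. For gains $a_n$ proportional to $n^{-a}$, the first condition in (15) is the drift condition (35) of that paper. The other two follow from its conditions for weak optimality.

For the Parzen conditions (89)–(90), take $\tilde d_{mn}=d_{mn}$ and let $l$ be the order of the kernel. For the Hermite conditions (99)–(100) with truncation level $Q\to\infty$, let $\tilde d_{mn}$ be the truncated series, $h_n=Q^{-5/6}$, and $l=2p$. Then $\|\tilde d_{mn}\|_2\le CQ^{5p/12}$, and each differentiation multiplies this bound by at most $CQ^{1/2}$. Hence $h_n^l\|\nabla^l\tilde d_{mn}\|_2=O(Q^{-p/4})$.

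## VI. Speed of Convergence

Fix $\beta\ge1$, $R>0$, $S$, and $r$. For $0\le\delta\le1$, let $\mathcal H_n(\delta)$ be the set of environments (12) with $A_{msi}=\mathrm{Id}$ that satisfy two conditions. First, each $g_{msi}\ge0$ is supported in $[0,1]^p$ and has Hölder norm of order $\beta$ on $\mathbb R^p$ at most $R$. For integer $\beta$, this refers to Lipschitz derivatives of order $\beta-1$. Second,

$$\|\Delta^rg_{msi}\|_1\le\delta,\qquad|\Delta^rc_{msi}|\le\delta\qquad\text{for }i>n/2,$$

where the differences are taken in $i$. Put

$$\gamma=\frac{\beta}{2\beta+p},\qquad N_*=\min\big(n,\delta^{-1/(r+\gamma)}\big).$$

*Theorem 4:* The following statements hold with positive constants $C$ and $C'$ that do not depend on $n$, $\delta$, or $\lambda$.

A. *Let $\kappa\ge\max(S,r,\beta)$ and $\lambda\ge\max(1,\log N_*)$. In every environment of $\mathcal H_n(\delta)$, rule (10) satisfies*

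$$\mathcal E_n\le C\big(N_*^{-\gamma}+\sqrt{\lambda/N_*}\big) \tag{16}$$

*with probability at least $1-Me^{-\lambda}$. The same bound holds for $E\mathcal E_n$.*

B. *If $R$ is large enough in terms of $\beta$ and $p$, then every rule has $E\mathcal E_n\ge C'N_*^{-\gamma}$ in some environment of $\mathcal H_n(\delta)$.*

Since $\gamma<1/2$, the choice $\lambda=1+\log N_*$ shows that the minimax excess risk has the exact order

$$n^{-\gamma}+\delta^{\gamma/(r+\gamma)}.$$

If $\delta\le n^{-\varepsilon}$ for a fixed $\varepsilon>0$, the choice $\lambda=2\log n$ attains this order too. It requires only an upper bound $\kappa$ on $S$, $r$, and $\beta$.

For $p=r=1$, the exponent agrees with the one found for density estimation in [15], and our lower bound uses the same Assouad scheme. The new point is the upper bound, which allows each component its own fast motion. In particular, fixed shapes on polynomial trajectories can be classified at the stationary rate $n^{-\gamma}$.

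## VII. Nonstationarity of the Movable Argument Type

Let the priors be constant and $f_{mn}(x)=f_m(x-c_{mn})$. Theorem 2B with $\rho_n=1/n+\sup_{i\ge n}\max_m|\Delta^rc_{mi}|^{1/r}$, together with Theorem 3B, gives the following result.

*Corollary 3:* Let $f_1,\dots,f_M$ be arbitrary densities. If, for some $r\le\kappa$,

$$\max_m|\Delta^rc_{mn}|=o\big((\log n)^{-r}\big),$$

then rule (10) with $\lambda_n=2\log n$ is strongly asymptotically optimal. No rule has this property with $O$ in place of $o$.

Now let $p=1$, $c_{mn}=n^{t_m}$ with $t_m>0$, and $t=\max_mt_m$. Then $|\Delta^\kappa c_{mn}|=O(n^{t-\kappa})$. Table I compares the resulting range with Table V of [18].

TABLE I
Admissible Exponents in the Model $f_m(x-n^{t_m})$

| Method | Assumptions on $f_m$ | Weak optimality | Strong optimality |
|---|---|---|---|
| Parzen kernel [18] | two derivatives in $L_2$ | $t<1$ | $t<1/7$ |
| Hermite series [18] | the same, and weighted $L_2$ conditions | $t<1/11$ | not established |
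| Rule (10), any order $\kappa$ | none | $t<\kappa$ | $t<\kappa$ |

Suppose in addition that the $f_m$ satisfy the support and smoothness conditions of Section VI, with $\beta\le\kappa$ and $t<\kappa$. Theorem 4A with $r=\kappa$ gives

$$\mathcal E_n=O\big(n^{-\gamma(\kappa-t)/(\kappa+\gamma)}\big)$$

in the mean and with probability 1. For $\beta=2$, the exponent is $(2-t)/6$ when $\kappa=2$, and it tends to the stationary value $2/5$ as $\kappa$ grows. The exponent in bound (115) of [18] is less than $(1-t)/3$ for every tuning.

The classes $\mathcal Q_J$ increase with $\kappa$. We may therefore let $\kappa\to\infty$ so slowly that the constant in (9) is $O(\log n)$. For these smooth densities, this gives one rule with $\mathcal E_n\le n^{-\gamma+o(1)}$ with probability 1, for all $t$ and all $\beta\ge1$.

Finally, Remark 1 of [18] excludes exponential densities whose rate parameters tend to zero. For rate parameters $n^{-t_m}$, these densities have the form (12) with $A_n=n^{-t_m}$ and $\rho_n=O(1/n)$. Our rule is thus strongly optimal for them as well.

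## VIII. Summary and Discussion

Asymptotic optimality does not require successive distributions to be close. For mixtures of moving components, it is governed by the deformation of the components and by a difference of their trajectories of any fixed order. Corollary 1 gives the exact limits, and Theorem 4 gives the exact rate in the smooth case.

The construction has two limitations. For arbitrary densities, the order $\kappa$ must be fixed in advance. Also, unlike the procedures of [18], ours is not recursive: Step 1 is a nonconvex minimization, and we claim no bound on its cost. It would be useful to find a fast procedure with the same guarantees, and explicit constants in Lemma 1.

## Appendix

The value of $C$ may change from line to line. We use two elementary tools.

First, let $(y_i)$ be a sequence in a normed space, and let $Y(i)=\sum_{l<r}\binom{i-i_0}{l}\Delta^ly_{i_0}$ be its Newton polynomial at $i_0$. If $\|\Delta^ry_j\|\le\delta$ for $i_0\le j\le i$, then summing $r$ times gives

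$$\|y_i-Y(i)\|\le\delta\,(i-i_0)^r. \tag{17}$$

Second, let $\Pi_h$ act on each cube $h(z+[0,1)^p)$, $z\in\mathbb Z^p$, as the orthogonal projection onto polynomials of degree less than $\kappa$. Expansion in an orthonormal basis shows that, on each cube, $|\Pi_hg|$ is at most $C(\kappa,p)$ times the mean of $|g|$ over that cube. In particular, $\Pi_h$ is bounded on $L_1$ uniformly in $h$.

### Proof of Lemma 1

Let $\mathcal R$ be the ring of Laurent polynomials with integer coefficients in the variables $y_{sj}$, $1\le s\le2\kappa$, $0\le j<\kappa$. For $i=0,1,\dots$, define $w(i)\in\mathcal R^{2\kappa^2}$ by

$$w_{sl}(i)=i^l\prod_{j=0}^{\kappa-1}y_{sj}^{\binom ij},\qquad1\le s\le2\kappa,\quad0\le l<\kappa,$$

with $0^0=1$. By Hilbert's basis theorem, $\mathcal R$ is Noetherian, so every increasing chain of submodules of $\mathcal R^{2\kappa^2}$ stabilizes. Apply this to the submodules generated by $w(0),\dots,w(i)$. We obtain $\Lambda\ge1$ and $b_1,\dots,b_\Lambda\in\mathcal R$, depending only on $\kappa$, such that

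$$w(\Lambda)=\sum_{j=1}^\Lambda b_j\,w(\Lambda-j). \tag{18}$$

Let $C_0$ bound, for each $j$, the sum of the absolute values of the coefficients of $b_j$.

Given a sequence (2), write $\pi_s(i)=\sum_j\binom ijv_{sj}$ with $v_{sj}\in\mathbb R^p$. Substitute for $y_{sj}$ the translation $g\mapsto g(\cdot-v_{sj})$. Translations are commuting invertible isometries of $L_1$. Hence the substitution is a ring homomorphism, and it takes $b_j$ to an operator $\mathbf b_j$ of norm at most $C_0$. It takes $w_{sl}(i)$ to $i^l$ times the translation by $\pi_s(i)$. Applying coordinate $(s,l)$ of (18) to $g_{sl}$ and summing over $(s,l)$, we get

$$u_\Lambda=\sum_{j=1}^\Lambda\mathbf b_ju_{\Lambda-j}.$$

For any integers $t$ and $h$, the sequence $i\mapsto u_{t+(i-\Lambda)h}$ again has the form (2). Therefore

$$\|u_t\|_1\le C_0\sum_{j=1}^\Lambda\|u_{t-jh}\|_1. \tag{19}$$

Put $N_0=2\Lambda$ and $H=\lfloor N/(2\Lambda)\rfloor\ge N/(4\Lambda)$. Let $\max I<t\le\max I+H$. For $H\le h<2H$ and $1\le j\le\Lambda$, the point $t-jh$ lies in $I$, and for fixed $j$ these points are distinct. Averaging (19) over $h$ gives

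$$\|u_t\|_1\le\frac{C_0\Lambda}{H}\sum_{i\in I}\|u_i\|_1\le4C_0\Lambda^2\|u\|_I .$$

It follows that $\|u\|_{I+H}\le(1+4C_0\Lambda^2)\|u\|_I$. We repeat the argument for the blocks $I+H,I+2H,\dots$. After at most $8\Lambda$ steps we reach every $t\le\max I+2N$. This proves (3) with $C=(1+4C_0\Lambda^2)^{8\Lambda}$. ■

### Proof of Lemma 2

Fix $\nu\ge J$ points $(i_j,x_j)$. The neurons of one group (1) cut out a family of at most $J$ disjoint nonempty subsets of these points. We first count the possible families.

The vectors $y_j=A(x_j-\pi(i_j))$ are linear in $p^2+p\kappa$ parameters, namely the entries of $A$ and the coefficients of $A\pi$. Consider the signs, in $\{-,0,+\}$, of

$$y_j^{(a)}-y_{j'}^{(a)}\quad\text{and}\quad y_j^{(a)}-y_{j'}^{(a)}-1$$

for all $j$, $j'$, and all coordinates $a$. Since $U$ affine functions of $W$ variables have at most $(2U+1)^W$ sign vectors, there are at most $(4p\nu^2+1)^{p^2+p\kappa}$ possibilities. Fix one. It determines the order of the $y_j$ in each coordinate. It also determines which points are *neighbors*, meaning $|y_j-y_{j'}|_\infty<1$. Let $\nu_j$ be the number of neighbors of point $j$, itself included.

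Choose one point, called an anchor, in each subset of the family. There are at most $(e\nu/J)^J$ possible sets of anchors. The anchors lie in distinct unit lattice cubes, so each point is a neighbor of at most $3^p$ anchors. Hence the numbers $\nu_j$ of the anchors sum to at most $3^p\nu$.

A subset cut out by a cube consists of all the points in its own bounding box. It is therefore determined by $2p$ extreme points, all of which are neighbors of its anchor. By the inequality of arithmetic and geometric means, the number of families with a given set of $J'\le J$ anchors is at most

$$\prod_{\text{anchors}}\nu_j^{2p}\le(3^p\nu/J')^{2pJ'}\le(3^p\nu/J)^{2pJ}.$$

The last step holds because $x\mapsto(3^p\nu/x)^x$ increases on $(0,\nu]$. Since $\nu\le(2\nu/J)^J$, one group yields at most $(C\nu/J)^{CJ}$ families in total. A bound of the same form holds jointly for the $2\kappa$ groups of $q$ and $q'$.

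Once all these families are fixed, the vector $(q_{i_j}(x_j)-q'_{i_j}(x_j))_{j\le\nu}$ lies in a fixed linear space. This space is spanned by the indicators of the subsets multiplied by monomials in $(i,x)$ of degree at most $\kappa^2$. Its dimension is at most $C_1J$, where $C_1$ is an integer depending on $\kappa$ and $p$. For $\nu\ge C_1J$, the vectors of such a space have at most $(e\nu/(C_1J))^{C_1J}$ different sets of positive coordinates [8, Ch. 4].

If $\nu\ge C_1J$ points are shattered, we thus have $2^\nu\le(C\nu/J)^{CJ}$. This forces $\nu/J$ to be bounded by a constant depending on $\kappa$ and $p$. ■

### Proof of Theorem 1

Let $\theta=(N,J)$ attain the minimum in (9), and let $\omega$ be the minimal value. Both are nonrandom. Since $\|\hat d_n-d_{n+k}\|_1\le2$ and $\omega\ge N^{-1/2}$, we may assume that $N\ge N_0$. Choose a rational $q\in\mathcal Q_J$ with $\|q_i-d_i\|_1\le\omega$ for $n-2N<i\le n+k$.

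*The fitted network.* Let $W=\sup_B|\mu_F(B)-d_F(B)|$, with $F$ and $B$ as in (5). For a class of VC dimension at most $V$, at most $N$ fixed points $z_i$, and independent random signs $\epsilon_i$, the chaining bound [8, Chs. 3 and 4] states that

$$E\sup_B\Big|\sum_i\epsilon_i\mathbf 1_B(z_i)\Big|\le C\sqrt{VN}.$$

Symmetrization requires only independence, so Lemma 2 gives $EW\le C\sqrt{J/N}$. By the bounded differences inequality,

$$P\big(W>EW+\sqrt{\lambda/N}\big)\le e^{-2\lambda}.$$

Outside this event, $\Phi(q)\le\omega+W\le C\omega$ and $\Phi(q^\theta)\le\Phi(q)+1/N\le C\omega$. Then (4) gives $\|q^\theta-q\|_F\le C\omega$. Since $k\le N$, Lemma 1 applied to $q^\theta-q$ on $F$ yields

$$\eta:=\max_{n-N<t\le n+k}\|q^\theta_t-d_t\|_1\le C\omega. \tag{20}$$

*The tests.* For any two elements of $\Theta$, the block $I$ of Step 2 is disjoint from both fitting blocks. The corresponding sets $B$ are therefore independent of the data in $I$. By Hoeffding's inequality, applied conditionally on the two fitted networks, each of the bounds

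$$|\mu_I(B)-d_I(B)|\le\sigma(|I|) \tag{21}$$

fails with probability at most $2e^{-8\lambda}$. There is one bound for each ordered pair, hence at most $|\Theta|^2\le e^{4\lambda}$ in all. So (20) and all the bounds (21) hold together, except on an event of probability at most $e^{-2\lambda}+2e^{-4\lambda}\le e^{-\lambda}$. Assume that they hold.

*The selected network.* Put $\zeta=\eta+\sigma(N)\le C\omega$. By (20) and (21), $D(\theta,\theta')\le\eta+\sigma(N\wedge N')$ for every $\theta'$. Hence $\Gamma(\hat\theta)\le\Gamma(\theta)\le\zeta$. Writing $\hat\theta=(\hat N,\hat J)$, we read off from (6) that

$$\sigma(N\wedge\hat N)\le\zeta,\qquad D(\hat\theta,\theta)\le2\zeta,\qquad D(\theta,\hat\theta)\le2\zeta .$$

Let $I$ be the block of this pair. By (4), $\|q^{\hat\theta}-q^\theta\|_I\le8\zeta$.

If $|I|<N_0$, then $\zeta\ge2N_0^{-1/2}$ and (9) is trivial. Otherwise, since $k\le|I|$, Lemma 1 and (20) give $\|q^{\hat\theta}_{n+k}-d_{n+k}\|_1\le C\omega$. Finally, $\|d_{n+k}\|_1\le1$, so the normalization in (7) at most doubles the error. ■

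### Proof of Theorem 2

In both parts, $\lambda_n\to\infty$, $\lambda_n=O(\log n)$, and $\lambda_n\rho_{\lceil n/2\rceil}\to0$.

Fix $\varepsilon>0$. By compactness, there are $h$ and $J$ such that every $g_{msn}$ is within $\varepsilon$ in $L_1$ of a step function supported on at most $J$ cubes of the lattice $h\mathbb Z^p$. Put

$$N=\lceil\lambda_n/\varepsilon^2\rceil,\qquad i_0=n-2N+1,\qquad\omega=3N\rho_{\lceil n/2\rceil}.$$

Then $\omega\to0$, and for large $n$ we have $(N,J)\in\Theta$ and $i_0>n/2$.

Consider one component, and let $i_0\le i\le n+k$. By (13),

$$\|g_i-g_{i_0}\|_1\le\omega,\qquad\|A_iA_{i_0}^{-1}-\mathrm{Id}\|\le e^\omega-1 .$$

For large $n$, this implies $\|A_{i_0}A_i^{-1}\|\le2$, and hence $|A_{i_0}\Delta^rc_i|\le2\rho_{\lceil n/2\rceil}^r$. Let $\pi$ be the Newton polynomial of $(c_i)$ at $i_0$. By (17), the vector $v_i=A_{i_0}(c_i-\pi(i))$ has length at most $2\omega^r$.

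In the variable $y=A_{i_0}(x-\pi(i))$, the component at moment $i$ has the density

$$|\det U_i|\,g_i\big(U_i(y-v_i)\big),\qquad U_i=A_iA_{i_0}^{-1}.$$

As $(U,v)\to(\mathrm{Id},0)$, these changes of variables are isometries of $L_1$ that converge strongly to the identity, hence uniformly on compact sets. The displayed density is therefore within $o(1)$ of $g_{i_0}$, uniformly in $i$.

Replace $g_{i_0}$ by its step function and return to the variable $x$. The result is a group (1) with matrix $A_{i_0}/h$ and trajectory $\pi$. Summing over the $S\le\kappa$ components gives $e_n(N,J)\le S\varepsilon+o(1)$ for every class. Moreover, $\sqrt{(J+\lambda_n)/N}\le\varepsilon+o(1)$. By (9) and (11), for large $n$,

$$P\big(\mathcal E_n>CM(S+2)\varepsilon\big)\le Me^{-\lambda_n}.$$

Since $\varepsilon$ is arbitrary, part A follows from $\mathcal E_n\le1$, and part B from the Borel–Cantelli lemma. ■

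### Proof of Theorem 3

In case A, choose $a>0$ with $\rho_n\ge a$ for all $n$. In case B, choose $a>0$ with $\rho_\nu\ge a/\log\nu$ for infinitely many $\nu$. Fix a smooth $\psi:\mathbb R\to[0,1]$ with $\psi(0)=1$ and support in $(-1,1)$. Choose $0<\alpha\le1/2$ with $\alpha\|\psi^{(r)}\|_\infty\le a^r$.

A *pulse* with integer center $t$ and integer width $w\ge1$ is the sequence $\alpha\psi((i-t)/w)$. Its $r$th differences are at most $(a/w)^r$ in absolute value. We construct $c$ as a sum of pulses whose supports are more than $r$ steps apart.

The Bayes decisions in (14) for the shifts $0$ and $\alpha$ differ on the slab $1<x^{(1)}<1+\alpha$. Let $2\varepsilon>0$ be the integral over this slab of the smaller of the two corresponding functions $|d_1-d_2|$. For every classifier, the excess risks at the two shifts sum to at least $2\varepsilon$.

Let $G_t$ be the set of data sequences for which $\hat\varphi_{t-k}$ has excess risk less than $\varepsilon$ at shift $\alpha$. On $G_t$, its excess risk at shift $0$ exceeds $\varepsilon$. Hence the law $P$ of the data for $c\equiv0$ satisfies

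$$P(G_t)\to0\ \text{ in case A},\qquad P\Big(\bigcup_{t>\nu/2}G_t\Big)\to0\ \text{ in case B}. \tag{22}$$

Suppose that $j-1$ pulses have been placed, and now let $P$ denote the resulting law. It is absolutely continuous with respect to the law for $c\equiv0$, so (22) remains true. Adding a later pulse of width $w$ gives a law $P'$. The likelihood ratio $Z=dP'/dP$ depends only on the observations inside the pulse. By the Gaussian shift formula,

$$E_PZ=1,\qquad E_PZ^2\le e^{2\alpha^2w}.$$

We claim that there is an arbitrarily late admissible pulse, of width at least $j$, whose center $t$ satisfies $P'(G_t)\le1/j$.

In case A, take $w=j$. By the Cauchy–Schwarz inequality, $P'(G_t)\le e^{\alpha^2j}P(G_t)^{1/2}$, which tends to zero as $t\to\infty$.

In case B, we use the second moment method for a mixture of alternatives [12]. Take a large $\nu$ with $\rho_\nu\ge a/\log\nu$, and put $w=\lceil\log\nu\rceil$. The interval $(\nu/2,\nu)$ contains $U\ge\nu/(8w)$ disjoint pulses of width $w$. Each is admissible, because $\rho$ is nonincreasing. Denote their centers, laws, and likelihood ratios by $t_u$, $P_u$, and $Z_u$. The $Z_u$ are independent under $P$, so their average $\bar Z$ has variance at most $e^{w/2}/U=O(\nu^{-1/2}\log\nu)$. Therefore

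$$\frac1U\sum_{u=1}^UP_u(G_{t_u})\le E_P\Big[\bar Z\,\mathbf 1_{\bigcup_{t>\nu/2}G_t}\Big]\le P\Big(\bigcup_{t>\nu/2}G_t\Big)+(\operatorname{var}\bar Z)^{1/2}\to0 .$$

For large $\nu$, one of these pulses proves the claim.

Continuing for $j=1,2,\dots$, we obtain a sequence $c$ with centers $t^{(j)}\to\infty$. It satisfies $|\Delta^rc_n|\le\rho_n^r$ and $\Delta^rc_n\to0$. Later pulses do not change the probability of $G_{t^{(j)}}$, and the shift at moment $t^{(j)}$ equals $\alpha$. Hence $E\mathcal E_{t^{(j)}-k}\ge\varepsilon(1-1/j)$ for every $j$. ■

### Proof of Corollary 2

Fix $m$ and $\varepsilon>0$. Put $d=d_{m,n+k}$, $h=h_{n+k}$, $\chi=\chi_{n+k}$, and $N=\lfloor n^a/4\rfloor$. For sets in $\mathbb R^p$, let $|\cdot|$ denote Lebesgue measure.

By (15), $\|d_{mi}-d\|_2\to0$ uniformly for $n-2N<i\le n+k$. The Cauchy–Schwarz inequality on $\chi_i\cup\chi$ then gives $\|d_{mi}-d\|_1\le2\varepsilon+o(1)$.

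The Bramble–Hilbert lemma [6, Ch. 4] gives $\|g-\Pi_hg\|_2\le Ch^l\|\nabla^lg\|_2$ for $l\le\kappa$. Together with (15), this yields $\|d-\Pi_hd\|_2\to0$.

Fix $\eta>0$, and let $G$ be the union of the lattice cubes on which the mean of $d$ exceeds $\eta$. Then $|G|\le1/\eta$, so $G$ consists of at most $J=\lceil h^{-p}/\eta\rceil=o(N)$ cubes. Outside $G$, we have $|\Pi_hd|\le C\eta$. Splitting $\mathbb R^p$ into $G$, $\chi\setminus G$, and the rest, we obtain

$$\|d-\mathbf 1_G\Pi_hd\|_1\le\big(|G|^{1/2}+|\chi|^{1/2}\big)\|d-\Pi_hd\|_2+C\eta|\chi|+\varepsilon .$$

The function $\mathbf 1_G\Pi_hd$ defines a motionless group of size $J$. For sufficiently small fixed $\eta$, it follows that $e_n(N,J)\le4\varepsilon+o(1)$. Also $(J+2\log n)/N\to0$. The result follows from (9), (11), and the Borel–Cantelli lemma. ■

### Proof of Theorem 4

*Part A.* Put $N=\lfloor N_*/4\rfloor$. If $N<k$, then $N_*$ is bounded and (16) is trivial. Otherwise let $b=\lfloor N^{1/(2\beta+p)}\rfloor$ and $J=b^p$. Then $(N,J)\in\Theta$ and $i_0=n-2N+1>n/2$.

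Consider one component, and write $\Pi=\Pi_{1/b}$. The operator $\Pi$ is bounded and reproduces piecewise Taylor polynomials, so $\|g_i-\Pi g_i\|_1\le Cb^{-\beta}$. Also $\|\Delta^r\Pi g_i\|_1\le C\delta$ for $i\ge i_0$.

Let $Y(i)$ and $\pi(i)$ be the Newton polynomials at $i_0$ of $(\Pi g_i)$ and $(c_i)$. The translates of $Y(i)$ by $\pi(i)$ form a group of size $J$. Since $\beta\ge1$ and $g_i$ is supported in the unit cube, $\|g_i(\cdot-v)-g_i\|_1\le C|v|$. Applying (17) to both sequences and summing over the components, we get

$$e_n(N,J)\le C\big(b^{-\beta}+\delta N^r\big)\le CN_*^{-\gamma}.$$

Moreover, $\sqrt{J/N}\le CN_*^{-\gamma}$. Thus (16) follows from (9) and (11). The exceptional event contributes at most $M/N_*$ to the expectation.

*Part B.* We use Assouad's method [21, Ch. 2] with two classes and no motion. Fix a smooth $g\ge0$, supported in $[0,1]^p$ and positive on $[1/4,3/4]^p$, with integral $1/2$. Let $b=\lceil N_*^{1/(2\beta+p)}\rceil$, and divide $[1/4,3/4]^p$ into $b^p$ equal cubes. In the interior of the $j$th cube, place a rescaled copy $\phi_j$ of a fixed smooth nonnegative bump, with height $\eta b^{-\beta}$. For signs $\xi_j=\pm1$, put

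$$d_{1i}=g+w_i\sum_j\xi_j\phi_j,\qquad d_{2i}=g-w_i\sum_j\xi_j\phi_j .$$

If $N_*=n$, take $w_i=1$. Otherwise take $w_i=\psi((i-n-k)/N_*)$, with $\psi$ as in the proof of Theorem 3. In the latter case,

$$\|\Delta^rd_{mi}\|_1\le C\eta N_*^{-\gamma-r}=C\eta\delta .$$

For small fixed $\eta$ and large $R$, all these environments belong to $\mathcal H_n(\delta)$, and $d_{mi}\ge g/2$ for $m=1,2$.

At most $N_*$ of the moments $i\le n$ have $w_i\ne0$. Changing one sign $\xi_j$ therefore changes the law of the data by a Kullback–Leibler divergence of at most $CN_*\eta^2b^{-2\beta-p}\le C\eta^2$. For small $\eta$, Pinsker's inequality bounds the total variation distance between the two laws by $1/2$.

It follows that, for each $x$ in the $j$th cube, any rule misses the class favored by $\xi_j$ with probability at least $1/4$, on average over the signs. Since $w_{n+k}=1$, such an error contributes at least $2\phi_j(x)$ to the integrand in (11). The average of $E\mathcal E_n$ over the signs is thus at least

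$$\frac12\sum_j\int\phi_j(x)\,dx\ge C'N_*^{-\gamma}.\qquad■$$
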